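\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Unital Qubit Queue-channels: Capacity Bounds and the Limits of Product Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unital qubit queue-channel, each qubit passes through a unital channel selected by the time it has waited in a buffer. We study the classical capacity when the receiver knows the waiting times and the transmitter does not. Siddhu \emph{et al.} showed that product encoding and decoding attain the averaged Holevo bound if one input state is optimal at every waiting time. We prove that this condition, up to a null set of waiting times, is also necessary for the bound to be attained, even by entangled codes. For Pauli queue-channels we give a stronger single-letter converse. It determines the capacity whenever some two of the three Pauli axes keep their order, and it shows that product coding always achieves $2/3$ of the capacity, which is the best possible constant. For general unital queue-channels, product coding achieves at least $4/9$ of the capacity. Finally, we construct M/M/1 examples whose capacity needs both entangled encoding and a decoder that goes beyond separate non-adaptive measurements. The general converses combine recent entropy inequalities of Adesso--Fang and Zhen--Wang with a lemma on the order in which qubits are measured.
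\end{abstract}

\section{Introduction}

Qubits stored at the nodes of a quantum network decohere while they wait. A queue-channel~\cite{MJC} models this by applying a channel $\Phi_w$ to a qubit that has waited for time $w$. Successive waiting times are dependent, so the resulting channel has memory.

Let $\lambda$ be the arrival rate and $\pi$ the stationary law of the waiting time. For unital qubit noise, the classical capacity $C$ per unit time satisfies~\cite{MJC,King}
\begin{equation}\label{eq:old}
C\le \lambda\,\EX_\pi\,\chi(\Phi_W),
\end{equation}
where $\chi$ is the Holevo information. Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{SCJMT} showed that product encoding and product decoding attain \eqref{eq:old} when both ends know the waiting times. When only the receiver knows them, they proved the same for families with a \emph{waiting-invariant norm maximizer}, that is, one input state that is optimal for every $\Phi_w$. Their main examples are the \emph{Pauli-ordered} channels, in which the ranking of the three Pauli axes does not depend on $w$.

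This hypothesis already fails for a dephasing buffer followed by a bit-flip link. Three questions then arise. (a) Can an entangled code still attain \eqref{eq:old}? (b) If not, what is the capacity? (c) Do product encoding and product decoding remain optimal, and how much can they lose?

\subsection{Related Work}

King~\cite{King} proved additivity for unital qubit channels. Additivity has recently been established for amplitude damping~\cite{Tang}, for all qubit channels (see \cite{Wu} and its references), for channels with a qubit output~\cite{AF}, and for channels with a qubit input~\cite{ZW}. The last result shows that entangled encoding is useless if the waiting times are independent and take finitely many values, since the waiting time can then be made part of the output of a memoryless channel. It does not apply to the dependent waiting times of a queue, and Sec.~\ref{sec:deph} shows that its conclusion can fail there. To our knowledge, \cite{SCJMT} is the most general capacity theorem for the present model. Explicit codes for the erasure queue-channel are studied in~\cite{MJCT}.

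We use two entropy inequalities from the preprints \cite{AF,ZW} without reproving them. They settle entropic forms of conjectures of Audenaert~\cite{Aud} and King~\cite{King2}. The method of removing one qubit at a time by a measurement goes back to~\cite{King,King2}.

That entangled inputs can help against correlated noise was observed by Macchiavello and Palma~\cite{MP}; see also~\cite{BDB}. Our Bell-pair example adapts their idea to a queue. It also draws on the observation of Ballester and Wehner~\cite{BW} that maximally entangled states can saturate the Maassen--Uffink relation~\cite{MU} for several bases at once. The form of our Pauli converse was suggested by the min-max theory of $k$-submodular functions~\cite{HK}, although the proof does not use that theory.

\subsection{Our Contributions}

Throughout, the queue is stable and only the receiver knows the waiting times. Let $\Cp$ be the best rate of product encoding and decoding; it has the single-letter form \eqref{eq:Cp}.

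We answer (a) completely. Equality holds in \eqref{eq:old} if and only if one input state is optimal for $\pi$-almost every waiting time (Theorem~\ref{thm:iff}).

For Pauli queue-channels we prove a new converse (Theorem~\ref{thm:pauli}). It gives $C=\Cp$ as soon as \emph{one} of the three pairwise comparisons between the axes is independent of $w$. Pauli-ordering fixes all three comparisons, and a waiting-invariant best axis fixes two. It also gives $C=\Cp$ under a majority condition that fixes none, and it gives $C\le\frac32\Cp$ for every Pauli queue-channel.

For arbitrary unital families we prove $C\le\frac94\Cp$ (Theorem~\ref{thm:94}). We also prove $C=\Cp$ for all small perturbations of a uniformly noisy family with a unique waiting-invariant optimal axis (Theorem~\ref{thm:stable}).

Finally, we show that product coding is not optimal in general. Heavily loaded M/M/1 queues give Pauli examples with $C/\Cp$ arbitrarily close to $3/2$, and unital examples with $C/\Cp>1.79$ (Theorem~\ref{thm:bell}). In some Pauli examples, non-adaptive product decoding falls short of capacity for every encoder (Theorem~\ref{thm:decode}). We do not obtain a single-letter capacity formula for every unital family.

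Sec.~\ref{sec:prelim} collects notation and the two quoted inequalities. Sec.~\ref{sec:main} contains the model and the capacity theorems. Sec.~\ref{sec:deph} treats dephasing examples, and Sec.~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unital Qubit Channels}

Logarithms are to base two, $h$ is the binary entropy, $S$ is the von Neumann entropy, and all systems are finite dimensional. The largest eigenvalue of a real symmetric matrix $Q$ is written $\Lambda(Q)$. For $|x|\le1$ put
\[
\varphi(x)=1-h\Big(\frac{1+x}{2}\Big)=\sum_{m\ge1}a_mx^{2m},\qquad a_m=\frac1{2m(2m-1)\ln2}.
\]
Then $\sum_m a_m=1$, $a_1=0.72134\ldots$, and $\int_0^1\varphi=1-a_1$. The series shows that $a_1x^2\le\varphi(x)\le x^2$, that $\varphi(x)-a_1x^2$ is convex, and that $s\mapsto\varphi(\sqrt s)$ is convex and superadditive.

A qubit state with Bloch vector $r$ has entropy $1-\varphi(|r|)$. A unital channel $\Phi$ acts on Bloch vectors as a real $3\times3$ matrix $T$, with singular values $t_1\ge t_2\ge t_3$. We write
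\[
\chi_k=\varphi(t_k),\qquad F=\varphi\big((T^\tp T)^{1/2}\big).
\]
Thus $\chi(\Phi)=\chi_1=\Lambda(F)$~\cite{King}. Convexity of $\varphi(\sqrt s)$ gives
\begin{equation}\label{eq:F}
\varphi(|Tv|)\le v^\tp Fv\qquad\text{for all unit vectors }v.
\end{equation}
An \emph{axis} is a unit vector $e\in\mathbb R^3$. Measuring along $e$ means measuring $e\cdot\vec\sigma$, and the outcome is denoted by $X_e$.

\subsection{Two Entropy Inequalities}

For a matrix $M\ge0$ let $\mathcal H(M)=(\Tr M)\,S(M/\Tr M)$, with $\mathcal H(0)=0$. This function is homogeneous and concave, hence superadditive.

\begin{theorem}[Adesso and Fang \cite{AF}, Theorem 2]\label{thm:AF}
Let $Y=(Y_{ij})$ be a block matrix with two block rows, any number of block columns, and $\Tr YY^\dagger=1$. Let $L$ be the scalar matrix of Hilbert--Schmidt norms $L_{ij}=\|Y_{ij}\|_2$. Then
\[
S(YY^\dagger)\ge S(LL^\tp)+\sum_{i,j}\mathcal H(Y_{ij}Y_{ij}^\dagger).
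\]
\end{theorem}

In the next statement $\omega_{AR}$ is a state of a qubit $A$ and another system $R$, the Bloch vector of $\omega_A$ is $r$, and $B$ is the output of $\Phi$ applied to $A$.

\begin{theorem}[Zhen and Wang \cite{ZW}, Lemma S1(i)]\label{thm:ZW}
For every unital qubit channel $\Phi$, axis $e$, and affine function $\ell$ on $\mathbb R^3$,
\[
S(X_eR)-S(BR)-\ell(r)\le\max_{|v|=1}\big[\varphi(|Tv|)-\varphi(e\cdot v)-\ell(v)\big].
\]
\end{theorem}

The lemma in \cite{ZW} covers all qubit-input channels and is stated for matrices $K_0\otimes Y_0+K_1\otimes Y_1$. To get the form above, let $K_0,K_1$ be the images of the eigenvectors of $e\cdot\vec\sigma$ under a Stinespring isometry of $\Phi$. Let $Y_0,Y_1$ be the corresponding components of a purification of $\omega$, and let the Hermitian matrix in that lemma represent $\ell$.

\section{Unital Qubit Queue-channels}\label{sec:main}

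We use the model of~\cite{SCJMT}. Qubits enter a first come first served G/G/1 queue with i.i.d.\ inter-arrival times $A_i$ of mean $1/\lambda$ and independent i.i.d.\ service times $S_i$ of mean $1/\mu$, where $\lambda<\mu$. The waiting times satisfy $W_1=S_1$ and
\[
W_{i+1}=\max(W_i-A_i,0)+S_{i+1},
\]
and they are independent of the message. Given $W^n=w^n$, the channel is $\Phi_{w_1}\otimes\dots\otimes\Phi_{w_n}$, where $w\mapsto\Phi_w$ is a measurable family of unital qubit channels. We write $T_w$, $F_w$, $t_k(w)$ and $\chi_k(w)$ for the quantities attached to $\Phi_w$.

This section uses only two standard properties of the queue~\cite[Chs.~VI and X]{Asm}. The law of $W_i$ converges to $\pi$ in total variation, and $\frac1n\sum_{i\le n}f(W_i)\to\EX_\pi f$ in probability for every bounded measurable $f$. The results therefore hold for any waiting-time process with these two properties.

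\subsection{Classical Capacity}

\begin{definition}
A code of length $n$ assigns an $n$-qubit state to each of $M_n$ equally likely messages. Its decoder is a measurement on the output that may depend on $W^n$. The capacity $C$ is the supremum of $\liminf_n\frac\lambda n\log M_n$ over sequences of codes with vanishing error probability.
\end{definition}

This is the capacity per unit time of \cite{SCJMT}, because $n$ qubits take expected time $(1+o(1))n/\lambda$. A \emph{product decoder} measures each output qubit separately, with a finite POVM that may depend on $W^n$ but not on the other outcomes, and then processes the outcomes classically. For an $n$-qubit state $\rho$ put
\[
\Delta(\rho,w^n)=n-S\big((\Phi_{w_1}\otimes\dots\otimes\Phi_{w_n})(\rho)\big).
\]
The next two lemmas are routine.

\begin{lemma}\label{lem:conv}
Suppose that for every $n$ and $\rho$ there are measurable functions $f_1,\dots,f_n$, bounded by a constant independent of $n$ and $\rho$, such that
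\[
\Delta(\rho,w^n)\le\sum_if_i(w_i)\ \text{ for all }w^n,\qquad\EX_\pi f_i\le U\ \text{ for all }i.
\]
Then $C\le\lambda U$.
\end{lemma}
\begin{proof}
For a code with error probability $\epsilon$, Fano's inequality and the Holevo bound conditional on $W^n$ give $(1-\epsilon)\log M_n-1\le\sup_\rho\EX\,\Delta(\rho,W^n)$. By convergence in total variation, the right side is at most $nU+o(n)$.
\end{proof}

\begin{lemma}\label{lem:ach}
Consider classical channel uses over fixed finite alphabets. Suppose they are conditionally independent given a state sequence that is independent of the input and known to the receiver. Fix an input distribution, and let $I_k$ be the mutual information of use $k$ for the realized states. If $\frac1n\sum_{k\le n}I_k\to I$ in probability, then every rate below $I$ per use is achievable.
\end{lemma}
\begin{proof}
Take i.i.d.\ inputs. Given the states, the information density is a sum of independent terms with means $I_k$ and variances bounded in terms of the alphabets. By Chebyshev's inequality its normalized value tends to $I$ in probability. The random coding bound~\cite{VH} then applies.
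\end{proof}

\subsection{Product Encoding and Decoding}

Define
\begin{equation}\label{eq:Cp}
\Cp=\lambda\max_{|e|=1}\EX_\pi\,\varphi(|T_We|).
\end{equation}

\noindent{\bf Encoding and decoding:} Following \cite{SCJMT}, send the states with Bloch vectors $\pm e$, where $e$ now attains the maximum in \eqref{eq:Cp}. Measure output $i$ in the direction of $T_{W_i}e$, or in any direction if this vector is zero.

This induces binary symmetric channels of capacities $\varphi(|T_{W_i}e|)$, so Lemma~\ref{lem:ach} gives $C\ge\Cp$. No code with fully separable codewords exceeds $\Cp$, whatever its decoder. Indeed, $\Delta$ is convex in $\rho$ and additive on product states, so the proof of Lemma~\ref{lem:conv} applies to such codewords with $U=\Cp/\lambda$.

\subsection{Removing One Qubit at a Time}

In the setting of Theorem~\ref{thm:ZW}, define
\begin{equation}\label{eq:d}
d_e(\Phi,\omega)=1-S(BR)+S(R|X_e)=1-S(B|R)-I(X_e;R).
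\end{equation}

Fix an $n$-qubit state $\rho$, an order of its qubits, and an axis $e_i$ for each qubit. Imagine measuring the \emph{input} qubits in that order. Let $\omega_i$ be the joint state of input $i$ and the outputs of all later qubits, conditioned on the earlier outcomes. Let $r_i$ be the Bloch vector of qubit $i$ in this state. By \eqref{eq:d}, $\Delta(\rho,w^n)$ equals $d_e$ for the first qubit plus the mean value of $\Delta$ for the conditional state of the other $n-1$ qubits. Induction gives
\begin{equation}\label{eq:chain}
\Delta(\rho,w^n)=\sum_{i=1}^n\EX\,d_{e_i}(\Phi_{w_i},\omega_i),
\end{equation}
where the expectation is over the outcomes. This identity may also be averaged over orders and axes. Although $\omega_i$ depends on $w^n$, the law of $r_i$ depends only on $\rho$ and on the measurements that precede qubit $i$.

\begin{lemma}\label{lem:one}
Let $\Phi$ be unital, and let $r$ be the Bloch vector of $\omega_A$.
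\begin{enumerate}
\item[(a)] Let $u$ be a unit eigenvector of $T^\tp T$. Put $t=|Tu|$ and $z=u\cdot r$, and let $s\ge s'$ be the other two singular values of $T$. Then
\begin{align}
d_u&\le z^2\varphi(t)+(1-z^2)\varphi(s),\label{eq:a1}\\
d_u&\le\varphi\Big(\sqrt{s^2+(t^2-s'^2)z^2}\Big)-(s-s')\,I(X_u;R).\label{eq:a2}
\end{align}
\item[(b)] Let $Q$ be real symmetric, with $\varphi(|Tv|)\le v^\tp Qv$ for all unit $v$. For every axis $e$,
\begin{equation}\label{eq:b1}
d_e\le r^\tp Qr+(1-|r|^2)\,\Lambda(Q-a_1ee^\tp).
\end{equation}
In particular,
\begin{equation}\label{eq:b2}
d_e\le r^\tp Fr+(1-|r|^2)\chi_1\le\chi_1.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) After unitaries at the input and output, $u$ is the third coordinate axis and $T=\diag(s,y,t)$ with $|y|=s'$. Put
\[
\alpha=\frac{s+y}2,\quad\beta=\frac{s-y}2,\quad\alpha'=\frac{1+t}2-\alpha,\quad\beta'=\frac{1-t}2-\beta.
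\]
Clearly $\alpha,\beta\ge0$. Also $\alpha',\beta'\ge0$, since they are twice the probabilities of the errors $\sigma_z$ and $\sigma_y$ in this Pauli channel. Factor $\omega=\sum_{j,k}|j\rangle\langle k|\otimes V_jV_k^\dagger$ and put $M_j=V_jV_j^\dagger$. Then $\Tr M_0=(1+z)/2$, $\Tr M_1=(1-z)/2$, and $\mathcal H(M_0)+\mathcal H(M_1)=S(R|X_u)$. Since $\Phi(|0\rangle\langle1|)=\alpha|0\rangle\langle1|+\beta|1\rangle\langle0|$, the state of $BR$ is $YY^\dagger$ with
\[
Y=\begin{pmatrix}
\sqrt\alpha\,V_0&\sqrt\beta\,V_1&\sqrt{\alpha'}\,V_0&\sqrt{\beta'}\,V_1&0&0\\
\sqrt\alpha\,V_1&\sqrt\beta\,V_0&0&0&\sqrt{\alpha'}\,V_1&\sqrt{\beta'}\,V_0
\end{pmatrix}.
\]
Apply Theorem~\ref{thm:AF}. The block terms sum to $S(R|X_u)$, because $\alpha+\beta+\alpha'+\beta'=1$. The matrix $LL^\tp$ has diagonal $(1\pm tz)/2$ and off-diagonal entry $\frac s2\sqrt{1-z^2}$. Hence $d_u\le\varphi\big(\sqrt{t^2z^2+s^2(1-z^2)}\big)$, and convexity gives \eqref{eq:a1}.

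Now apply Theorem~\ref{thm:AF} with the first two block columns merged into one. The diagonal of $LL^\tp$ is unchanged, and its off-diagonal entry becomes $\frac12\sqrt{s^2-s'^2z^2}$. We have $2\min(\alpha,\beta)=s-s'$ and $|\alpha-\beta|=s'$. Superadditivity shows that the two merged blocks contribute
\[
\mathcal H(\alpha M_0+\beta M_1)+\mathcal H(\alpha M_1+\beta M_0)\ge(s-s')S(R)+s'S(R|X_u).
\]
The other blocks contribute $(1-s)S(R|X_u)$. The total is at least $S(R|X_u)+(s-s')I(X_u;R)$, which gives \eqref{eq:a2}.

(b) If $|r|=1$, then $\omega$ is a product state and $d_e=\varphi(|Tr|)\le r^\tp Qr$. Otherwise put $m=\Lambda(Q-a_1ee^\tp)$ and
\begin{align*}
\Psi(v)&=v^\tp Qv+m(1-|v|^2)-\varphi(e\cdot v)\\
&=m+v^\tp(Q-a_1ee^\tp-mI)v-\big[\varphi(e\cdot v)-a_1(e\cdot v)^2\big].
\end{align*}
The second line shows that $\Psi$ is concave on the unit ball. Let $\ell$ be its tangent plane at $r$. On the sphere, $\ell(v)\ge\Psi(v)\ge\varphi(|Tv|)-\varphi(e\cdot v)$. Theorem~\ref{thm:ZW} therefore gives $S(X_eR)-S(BR)\le\Psi(r)$. The left side equals $d_e-\varphi(e\cdot r)$, which proves \eqref{eq:b1}. For \eqref{eq:b2}, take $Q=F$ and use \eqref{eq:F}.
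\end{proof}

\subsection{When the Averaged Holevo Bound Is Attained}

\begin{definition}
An axis $e$ is a \textbf{common maximizer} if $|T_we|=t_1(w)$ for $\pi$-almost every $w$.
\end{definition}

This is the waiting-invariant norm maximizer of \cite{SCJMT}, with null sets ignored. If there is no common maximizer, \eqref{eq:b2} shows a loss on average unless $r$ is close to zero. The next lemma, proved after the theorem, handles small $r$. Let $\bar d$ be the mean of $d_e$ over a uniformly distributed axis $e$.

\begin{lemma}\label{lem:gap}
For every $\eta>0$ there is $\epsilon>0$, independent of $R$, such that $t_1-t_3\ge\eta$ and $|r|\le\epsilon$ imply $\bar d(\Phi,\omega)\le\chi_1-\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:iff}
A unital qubit queue-channel has $C=\lambda\,\EX_\pi\chi(\Phi_W)$ if and only if it has a common maximizer.
\end{theorem}
\begin{proof}
Sufficiency is due to \cite{SCJMT}: with a common maximizer, $\Cp$ equals the bound \eqref{eq:old}.

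Suppose there is none. For a unit vector $v$ we have $v^\tp F_wv\le\chi_1(w)$, with equality only if $|T_wv|=t_1(w)$. Hence
\[
\gamma:=\EX_\pi\chi_1-\Lambda(\EX_\pi F_W)>0.
\]
Moreover $t_1>t_3$ with positive probability, since otherwise every axis would be a common maximizer. Choose $\eta>0$ such that $p:=\pi(t_1-t_3\ge\eta)>0$, and take $\epsilon$ from Lemma~\ref{lem:gap}. Define
\[
g(w,r)=\begin{cases}
r^\tp F_wr+(1-|r|^2)\chi_1(w),&|r|>\epsilon,\\
\chi_1(w)-\epsilon\,\mathbf 1\{t_1(w)-t_3(w)\ge\eta\},&|r|\le\epsilon.
\end{cases}
\]
By \eqref{eq:b2} and Lemma~\ref{lem:gap}, $\bar d(\Phi_w,\omega)\le g(w,r)$. For each fixed $r$,
\[
\EX_\pi\,g(W,r)\le\EX_\pi\chi_1-\min(\gamma\epsilon^2,p\epsilon).
\]

Average \eqref{eq:chain}, in the natural order, over independent uniform axes. The axis $e_i$ is independent of $\omega_i$, so $\Delta(\rho,w^n)\le\sum_i\EX\,g(w_i,r_i)$. The law of $r_i$ does not depend on $w^n$. Lemma~\ref{lem:conv} with $f_i(w)=\EX\,g(w,r_i)$ now gives
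\[
C\le\lambda\big[\EX_\pi\chi_1-\min(\gamma\epsilon^2,p\epsilon)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose the lemma fails for some $\eta$. Then there is a sequence of pairs $(\Phi,\omega)$ with $t_1-t_3\ge\eta$, $r\to0$ and $\chi_1-\bar d\to0$. Pass to a subsequence along which the singular values converge, say $t_k\to t_k^*$.

The states of $X_eR$ and $X_{e'}R$ differ by at most $|e-e'|$ in trace norm. By the Alicki--Fannes inequality~\cite{AlF}, the functions $e\mapsto d_e$ therefore have a modulus of continuity independent of $\Phi$, $\omega$ and $R$. The functions $\chi_1-d_e$ are nonnegative by \eqref{eq:b2}, and their means tend to zero. Consequently
\begin{equation}\label{eq:unif}
d_e\to\varphi(t_1^*)\quad\text{uniformly in }e.
\end{equation}

Apply \eqref{eq:a2} with $u$ a top eigenvector of $T^\tp T$. Since $z\to0$,
\[
\varphi(t_1^*)\le\varphi(t_2^*)-(t_2^*-t_3^*)\limsup I(X_u;R).
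\]
Hence $t_1^*=t_2^*$. It follows that $t_2^*-t_3^*\ge\eta$, and so $I(X_u;R)\to0$. Since $I(X_e;R)-I(X_u;R)=d_u-d_e$, \eqref{eq:unif} gives $I(X_e;R)\to0$ for every $e$.

Pinsker's inequality and $r\to0$ now give $\|\Tr_A[(\sigma_j\otimes I)\omega]\|_1\to0$ for $j=x,y,z$. Thus $\|\omega-\frac I2\otimes\omega_R\|_1\to0$. Because $\Phi$ is unital, the Alicki--Fannes inequality gives $S(B|R)\to1$, so $d_e\to0$ by \eqref{eq:d}. This contradicts \eqref{eq:unif}, as $t_1^*\ge\eta$.
\end{proof}

\subsection{Capacity of Pauli Queue-channels}

\begin{definition}
A unital qubit queue-channel is \textbf{Pauli} if the matrices $T_w^\tp T_w$ are all diagonal in one orthonormal frame $(\hat e_x,\hat e_y,\hat e_z)$.
\end{definition}

Equivalently, $\Phi_w$ is a Pauli channel in a fixed input frame, followed by a unitary that may depend on $w$. We read the Pauli-ordered condition of \cite{SCJMT} as referring to such a fixed frame. Let $c_j(w)=\varphi(|T_w\hat e_j|)$ be the capacity of the binary symmetric channel induced by axis $j$. The two largest of these three numbers are $\chi_1(w)$ and $\chi_2(w)$. Since $F_w=\diag(c_x,c_y,c_z)$, \eqref{eq:F} gives
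\[
\Cp=\lambda\max_j\EX_\pi c_j.
\]
Put
\[
\bar\chi=\frac{\chi_1+\chi_2}2,\qquad m_j=\max_{k\ne j}c_k.
\]

To use \eqref{eq:a1} we must control the quantity $\EX(e_i\cdot r_i)^2$ in \eqref{eq:chain}. We call it the \emph{predictability} of qubit $i$. If the order is random, the expectation includes the order. The next lemma shows that all highly predictable measurements can be chosen in advance, before the waiting times are specified. Its proof follows that of the theorem.

\begin{lemma}\label{lem:order}
Fix an $n$-qubit state $\rho$, a set $\mathcal A$ of axes, and $\tau\in(0,1)$. There are a set $K$ of qubits, axes $e_i\in\mathcal A$ for $i\in K$, and a random order of $K$ with the following properties.
\begin{enumerate}
\item[(i)] Every $i\in K$ has predictability at least $\tau$.
\item[(ii)] For every choice of axes in $\mathcal A$ for the remaining qubits, there is a random order of those qubits such that, when they are measured after $K$, each has predictability less than $\tau$.
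\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:pauli}
Every Pauli queue-channel satisfies
\[
\Cp\le C\le\max\Big\{\Cp,\ \lambda\min\big(\EX_\pi\bar\chi,\ \EX_\pi m_x,\ \EX_\pi m_y,\ \EX_\pi m_z\big)\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $\rho$. First measure every qubit along $\hat e_j$, in the natural order, and let $q_i$ be the predictabilities. By \eqref{eq:chain} and \eqref{eq:a1},
\[
\Delta(\rho,w^n)\le\sum_i\big[q_ic_j(w_i)+(1-q_i)m_j(w_i)\big].
\]
Lemma~\ref{lem:conv} gives $C\le\max(\Cp,\lambda\EX_\pi m_j)$.

Next apply Lemma~\ref{lem:order} with the three frame axes and $\tau=\frac12$. For $i\in K$ let $\hat e_{j_i}$ be the axis and $q_i\ge\frac12$ the predictability. These data depend on $\rho$ alone. Given $w^n$, measure each $i\notin K$ along a frame axis that maximizes $c_j(w_i)$, in the random order supplied by (ii). Average \eqref{eq:chain} over the orders and use \eqref{eq:a1}.

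A qubit outside $K$, with predictability $q<\frac12$, contributes at most $q\chi_1+(1-q)\chi_2\le\bar\chi$. A qubit $i\in K$ contributes at most
\[
q_ic_{j_i}+(1-q_i)m_{j_i}=(2q_i-1)c_{j_i}+(1-q_i)(c_{j_i}+m_{j_i}).
\]
Since $c_j+m_j\le2\bar\chi$, we obtain, for all $w^n$,
\[
\Delta(\rho,w^n)\le\sum_{i\in K}\big[(2q_i-1)c_{j_i}(w_i)+(2-2q_i)\bar\chi(w_i)\big]+\sum_{i\notin K}\bar\chi(w_i).
\]
Each summand is a convex combination of one $c_j$ and $\bar\chi$, with coefficients that do not depend on $w^n$. Lemma~\ref{lem:conv} gives $C\le\max(\Cp,\lambda\EX_\pi\bar\chi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The empty set satisfies (i). Among all choices of a set, axes and a random order that satisfy (i), take one with $|K|$ largest. Let $N$ be the complement of $K$. We may assume that $N$ is nonempty, and we fix axes for its qubits.

For an order $o$ of $N$, let $q(o)\in[0,1]^N$ be the vector of predictabilities when $N$ is measured in that order after $K$. It does not depend on the order within $K$. Let $\mathcal P$ be the simplex of probability vectors on $N$. For $g\in\mathcal P$ and $b\in[0,1]^N$ define
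\begin{align*}
\mathcal B(g)&=\operatorname{conv}\{q(o): o\text{ lists }N\text{ in nonincreasing order of }g_i\},\\
\mathcal G(b)&=\{g\in\mathcal P: g_i>0\text{ only if }b_i=\max\nolimits_kb_k\}.
\end{align*}
These sets are nonempty, convex and compact, and $\mathcal G$ has a closed graph. So does $\mathcal B$: strict inequalities between coordinates of $g$ persist nearby, so $\mathcal B(g')\subseteq\mathcal B(g)$ for all $g'$ close to $g$. Kakutani's fixed point theorem~\cite{Kak} gives a pair $(g,b)$ with $g\in\mathcal G(b)$ and $b\in\mathcal B(g)$.

Thus $b$ is the predictability vector of a random order of $N$ in which the support $H$ of $g$ always comes first. Also $b_i=\max_kb_k$ for every $i\in H$. If this maximum were at least $\tau$, we could append $H$ to $K$ in the induced random order, and $K\cup H$ would satisfy (i). This contradicts the choice of $K$. Hence $b_i<\tau$ for all $i\in N$.
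\end{proof}

\begin{corollary}\label{cor:pauli}
A Pauli queue-channel has capacity $\lambda\max_j\EX_\pi c_j$, achieved by product encoding and decoding, in each of the following cases:
\begin{enumerate}
\item[(i)] there are two distinct axes $k,l$ with $c_k\ge c_l$ $\pi$-almost everywhere;
\item[(ii)] $\max_j\EX_\pi c_j\ge\EX_\pi\bar\chi$.
\end{enumerate}
Every Pauli queue-channel satisfies $C\le\frac32\Cp$.
\end{corollary}
\begin{proof}
In case (i), let $j$ be the third axis. Then $\lambda\EX_\pi m_j=\lambda\EX_\pi c_k\le\Cp$. Case (ii) is immediate from Theorem~\ref{thm:pauli}. The last claim follows from $\bar\chi\le(c_x+c_y+c_z)/2$.
\end{proof}

\begin{remark}
Condition (ii) is a majority rule. If every $\Phi_w$ dephases completely along one of the frame axes, it says that some axis occurs with probability at least $\frac12$.
\end{remark}

\subsection{Beyond Pauli Queue-channels}

Lemma~\ref{lem:order} allows arbitrary axes. This gives a guarantee that needs no assumption on the unital family.

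\begin{theorem}\label{thm:94}
Every unital qubit queue-channel satisfies $\Cp\le C\le\frac94\Cp$.
\end{theorem}
\begin{proof}
Put $P=\Cp/\lambda$. Let $v$ be uniform on the sphere, so that each of its coordinates is uniform on $[-1,1]$. Superadditivity, followed by Chebyshev's sum inequality with weights $a_m$, gives
\[
\EX_v\,\varphi(|Tv|)\ge\sum_{k=1}^3\sum_{m\ge1}\frac{a_mt_k^{2m}}{2m+1}\ge(1-a_1)(\chi_1+\chi_2+\chi_3).
\]
Hence $\EX_\pi(\chi_1+\chi_2)\le P/(1-a_1)$. For every unit $v$ we also have $v^\tp Fv\le|Tv|^2\le\varphi(|Tv|)/a_1$, so $\Lambda(\EX_\pi F_W)\le P/a_1$.

Apply Lemma~\ref{lem:order} with all axes allowed and $\tau=\frac58$. Given $w^n$, measure each $i\notin K$ along a top eigenvector of $T_{w_i}^\tp T_{w_i}$, in the random order supplied by (ii). By \eqref{eq:a1}, its term in \eqref{eq:chain} is at most $f_i(w_i)$, where $f_i=\frac58\chi_1+\frac38\chi_2$. This function satisfies
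\[
\EX_\pi f_i\le\frac{5P}{8(1-a_1)}\le2.243\,P.
\]
For $i\in K$, the law of $r_i$ does not depend on $w^n$, and $\EX|r_i|^2\ge\frac58$. By \eqref{eq:b2} we may take $f_i(w)=\EX[r_i^\tp F_wr_i+(1-|r_i|^2)\chi_1(w)]$. Since $a_1>1-a_1$,
\[
\EX_\pi f_i\le\Big(\frac5{8a_1}+\frac3{8(1-a_1)}\Big)P\le2.213\,P.
\]
Lemma~\ref{lem:conv} completes the proof.
\end{proof}

A small perturbation can destroy a common maximizer, and with it equality in \eqref{eq:old}. Exact optimality of product coding is more robust.

\begin{theorem}\label{thm:stable}
Let the unital family $(T_w^0)$ have a common maximizer $e_0$. Assume that $\sup_w\|T_w^0\|<1$ and that its largest singular value is simple with positive $\pi$-probability. Then there is $\delta>0$ such that every unital family with $\sup_w\|T_w-T_w^0\|\le\delta$ has $C=\Cp$.
\end{theorem}
\begin{proof}
For $\|T\|<1$, the function $\psi_T(v)=\varphi(|Tv|)$ is even in the unit vector $v$ and jointly smooth in $(T,v)$. Let $b=b(T,e)\perp e$ be its gradient on the sphere at $e$. Define
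\[
\kappa(T,e)=\sup\frac{\psi_T(e\cos\theta+y\sin\theta)-\psi_T(e)-(b\cdot y)\cos\theta\sin\theta}{\sin^2\theta},
\]
where the supremum is over unit $y\perp e$ and angles $\theta$ with $0<\theta\le90^\circ$. By Taylor's theorem the quotient extends to $\theta=0$, continuously in all variables. Hence $\kappa$ is continuous. By construction, the matrix
\[
Q(T,e)=\psi_T(e)I+\kappa\,(I-ee^\tp)+\tfrac12(eb^\tp+be^\tp)
\]
satisfies the hypothesis of Lemma~\ref{lem:one}(b). Put $\zeta(T,e)=\Lambda(Q-a_1ee^\tp)-\psi_T(e)$. This function is continuous, and testing on a vector orthogonal to $e$ shows that $\zeta\ge\kappa$.

If $|Te|=t_1$, then $b=0$, and \eqref{eq:F} gives
\begin{equation}\label{eq:curv}
\psi_T(v)\le\chi_1-(\chi_1-\chi_2)\big(1-(v\cdot e)^2\big).
\end{equation}
In that case $\zeta=\max(\kappa,-a_1)\le-\min(\chi_1-\chi_2,a_1)$. Therefore $\EX_\pi\zeta(T_W^0,e_0)<0$. Inequality \eqref{eq:curv} also shows that $\pm e_0$ are the only maximizers in \eqref{eq:Cp} for the unperturbed family.

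Let $e$ be a maximizer for the perturbed family, with $e\cdot e_0\ge0$. As $\delta\to0$, $e$ tends to $e_0$, uniformly over the permitted families. By uniform continuity, $\EX_\pi\zeta(T_W,e)\le0$ for small $\delta$, and hence $\EX_\pi\kappa(T_W,e)\le0$. Optimality of $e$ gives $\EX_\pi b(T_W,e)=0$. With $Q_w=Q(T_w,e)$ we obtain
\[
\Lambda(\EX_\pi Q_W)=\Cp/\lambda,\qquad\EX_\pi\Lambda(Q_W-a_1ee^\tp)\le\Cp/\lambda.
\]
Now measure every qubit along $e$. Then \eqref{eq:chain}, \eqref{eq:b1} and Lemma~\ref{lem:conv} give $C\le\Cp$.
\end{proof}

\section{Dephasing Queue-channels}\label{sec:deph}

In this section the queue is M/M/1 with load $\varrho=\lambda/\mu$, so $\pi$ is exponential with rate $\nu=\mu-\lambda$. The waiting times form an aperiodic positive Harris chain. Hence the law of large numbers also holds for consecutive blocks of any fixed length~\cite{Asm}.

At high load, consecutive waiting times rarely lie on opposite sides of a given level. In the stationary regime, $W_2\ge W_1-A_1$ gives
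\[
\Pr(W_1>x\ge W_2)\le\Pr(x<W_1\le x+A_1)=(1-\varrho)\,\pi(W>x).
\]
By stationarity an upward crossing has the same probability as a downward one. Thus
\begin{equation}\label{eq:cross}
\Pr(\text{exactly one of }W_1,W_2\text{ exceeds }x)\le2(1-\varrho)\,\pi(W>x).
\end{equation}

Number the frame axes $1,2,3$. Fix $p_1,p_2,p_3>0$ with sum $p\le1$. Put $x_0=\infty$ and choose $x_k\ge0$ with $\pi(W>x_k)=p_1+\dots+p_k$. The \emph{three-axis channel} is the identity for $w\le x_3$. For $x_k<w\le x_{k-1}$ it dephases completely along axis $k$, that is, $T_w=\hat e_k\hat e_k^\tp$. It is a Pauli queue-channel, with
\[
\Cp=\lambda\big(1-p+\max_kp_k\big),\qquad\EX_\pi\bar\chi=1-p/2.
\]

\subsection{Entangled Encoding}

\begin{theorem}\label{thm:bell}
\begin{enumerate}
\item[(a)] The three-axis M/M/1 queue-channel satisfies
\begin{equation}\label{eq:bell}
C/\lambda\ge1-p/2-(3p_1+2p_2+p_3)(1-\varrho).
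\end{equation}
For fixed $p_1,p_2,p_3$, $C/\lambda\to\max(1-p+\max_kp_k,\,1-p/2)$ as $\varrho\to1$. In particular, the supremum of $C/\Cp$ over Pauli queue-channels is $3/2$.
\item[(b)] The supremum of $C/\Cp$ over unital M/M/1 queue-channels is at least $1/(2-2a_1)>1.79$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Encode two bits in the four Bell states of each consecutive pair of qubits, and decode in the Bell basis. This induces an additive-noise channel over $\mathbb Z_2^2$, whose noise is the sum of the two Pauli errors. The noise entropy is $0$ if neither qubit is dephased. It is $1$ if one qubit is dephased, or if both are dephased along the same axis. Otherwise it is $2$.

In all cases the entropy is at most half the number of dephased qubits, plus one if the two channels differ. By \eqref{eq:cross}, its stationary mean is at most $p+2(3p_1+2p_2+p_3)(1-\varrho)$. Lemma~\ref{lem:ach} gives \eqref{eq:bell}, and the limit follows from Theorem~\ref{thm:pauli}. For $p_k=\frac13$ we get $C/\lambda\to\frac12$ and $\Cp/\lambda=\frac13$, which matches the bound of Corollary~\ref{cor:pauli}.

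(b) Divide the waiting times into $m$ intervals of equal $\pi$-probability. On interval $k$, dephase completely along an axis $u_k$. Let the axes become equidistributed on the sphere as $m\to\infty$. By uniform continuity of $\varphi$,
\[
\Cp/\lambda=\max_e\frac1m\sum_k\varphi(u_k\cdot e)\to1-a_1.
\]

Use blocks of even length $L$. An input letter is a perfect matching of the block, and a singlet is sent on each matched pair. The receiver discards the block unless all its waiting times lie in one interval $k$. By \eqref{eq:cross}, the stationary probability of discarding is at most $2Lm(1-\varrho)$. In a retained block, every qubit is measured along $u_k$.

Given the matching, the outcome is uniform on $2^{L/2}$ strings. For a uniformly random matching it is, by symmetry, uniform on the $\binom L{L/2}$ balanced strings. Lemma~\ref{lem:ach} gives
\[
\liminf_{\varrho\to1}C/\lambda\ge\frac1L\log\binom L{L/2}-\frac12.
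\]
The right side tends to $\frac12$ as $L\to\infty$. Letting $m\to\infty$ proves the claim.
\end{proof}

Part (a) shows that the majority condition of Corollary~\ref{cor:pauli} is sharp for three-axis channels. If $\max_kp_k\ge p/2$, product coding is optimal at every load. Otherwise it is suboptimal at all sufficiently high loads.

\subsection{Product Decoding}

\begin{theorem}\label{thm:decode}
Consider the three-axis M/M/1 queue-channel with $p_1=p_2=p_3=\eta$. With arbitrary, possibly entangled, codewords, product decoders achieve no rate above $\lambda/(1+2\eta)$. Consequently, for every $\varrho>11/12$ and all sufficiently small $\eta>0$, neither separable encoding nor product decoding achieves the capacity.
\end{theorem}
\begin{proof}
A measurement on a dephased qubit is a classical processing of the measurement along the dephasing axis, so we may assume that the latter is used. For each $w^n$, the decoder then amounts to a POVM $\{E_y\}$ on each input qubit. Attach to it the reference distribution $\frac12\Tr E_y$.

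For a codeword $\rho$, let $D(w^n)$ be the relative entropy of the joint outcome distribution with respect to the product of these references. Given $W^n$, the mutual information between the message and the outcomes is at most the average of $\EX D(W^n)$ over the codewords. Write $\EX D(W^n)=n(1-\xi)$. By Fano's inequality, it suffices to show that $\xi\ge2\eta/(1+2\eta)-o(1)$ uniformly in $\rho$.

Expand $D(w^n)$ by the chain rule, in any order. Suppose qubit $i$ has conditional Bloch vector $r$. By data processing its term is at most $\varphi(|r|)\le|r|^2$. If it is dephased along axis $k$, its term is at most $(r\cdot\hat e_k)^2$.

Choose a sequence $\tilde w^n$ with $D(\tilde w^n)\ge n(1-\xi)$. Let $s_i$ be the Bloch vector of qubit $i$ given the outcomes of the $\tilde w^n$-measurements on qubits $1,\dots,i-1$. The forward expansion gives
\begin{equation}\label{eq:fwd}
\sum_i\EX|s_i|^2\ge n(1-\xi).
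\end{equation}

For an arbitrary $w^n$, let $r_i$ be the Bloch vector of qubit $i$ given the outcomes of the $w^n$-measurements on qubits $i+1,\dots,n$. The two sets of measurements act on disjoint qubits, so we can define the Bloch vector $v_i$ given both. Then $r_i$ and $s_i$ are conditional expectations of $v_i$. Jensen's inequality, used twice, gives
\[
\EX\big[1-(r_i\cdot\hat e_k)^2\big]\ge\EX\big[|v_i|^2-(v_i\cdot\hat e_k)^2\big]\ge\EX\big[|s_i|^2-(s_i\cdot\hat e_k)^2\big].
\]
The right side does not depend on $w^n$, and its sum over $k$ is $2\EX|s_i|^2$. The probability that qubit $i$ is dephased along axis $k$ tends to $\eta$. Expanding $n-D(W^n)$ in the backward order, averaging over $W^n$, and using \eqref{eq:fwd}, we get
\[
n\xi\ge2\eta\sum_i\EX|s_i|^2-o(n)\ge2\eta\,n(1-\xi)-o(n).
\]
This proves the first claim.

By \eqref{eq:bell}, $C/\lambda\ge1-\eta\big[\frac32+6(1-\varrho)\big]$. This exceeds $1/(1+2\eta)$ when $\frac32+6(1-\varrho)<2/(1+2\eta)$, which holds for $\varrho>11/12$ and small $\eta$. Finally, $\Cp/\lambda=1-2\eta<1/(1+2\eta)$.
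\end{proof}

For example, take $\eta=1/12$ and $\varrho=0.98$. Per qubit, separable encoding achieves $5/6$, product decoding achieves at most $6/7<0.858$, and the capacity lies between $0.865$ and $0.875$. The bound \eqref{eq:old} equals $1$.

\subsection{Design Insights}

\noindent{\bf A dephasing buffer and a bit-flip link:} Let $T_w=\diag(e^{-\gamma w},te^{-\gamma w},t)$, with $\gamma>0$ and $0<t<1$. The best axis is $x$ for short waits and $z$ for long waits. By Theorem~\ref{thm:iff}, the bound \eqref{eq:old} is strict. However, $c_x\ge c_y$ for every $w$, so Corollary~\ref{cor:pauli}(i) gives
\[
C=\lambda\max\Big\{\sum_{m\ge1}\frac{a_m\nu}{\nu+2m\gamma},\ \varphi(t)\Big\}.
\]
The transmitter should choose one basis according to the load, and entanglement offers nothing further.

\medskip
\noindent{\bf A weakly driven buffer:} Let $T_w=t\exp\big(w(G+\Omega J)\big)$. Here $0<t<1$ describes a depolarizing link, $G=-\diag(\gamma_2,\gamma_2,\gamma_1)$ with $\gamma_2>\gamma_1>0$, and $J$ generates rotations about $x$. Duhamel's formula bounds the distance from the undriven family by $|\Omega|we^{-\gamma_1w}\le|\Omega|/\gamma_1$. Hence Theorem~\ref{thm:stable} gives $C=\Cp$ for small $|\Omega|$.

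On the other hand,
\[
t^{-2}T_w^\tp T_w=I+2wG+w^2\big(2G^2+\Omega[G,J]\big)+O(w^3).
\]
The first-order term forces any common maximizer to be $\pm\hat e_z$. For $\Omega\ne0$, the second-order term shows that $\hat e_z$ is not an eigenvector at small $w>0$. So \eqref{eq:old} is strict for every $\Omega\neq0$, even though the noise in the buffer is a Markov semigroup.

\section{Conclusion and Outlook}\label{sec:end}

When only the receiver knows the waiting times, the averaged Holevo bound is the capacity of a unital qubit queue-channel exactly when there is a common maximizer. Product coding remains optimal on a larger class. This class contains all Pauli families with one fixed comparison between axes or with a majority axis, and the perturbed families of Theorem~\ref{thm:stable}. It does not contain all Pauli families, because the memory of the queue can make both entangled encoding and non-product decoding necessary.

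Several questions remain open. We do not have a single-letter formula for the capacity when the two sides of Theorem~\ref{thm:pauli} differ. The largest ratio $C/\Cp$ is $3/2$ for Pauli families, but for general unital families we only place it between $1.79$ and $2.25$. We also do not know whether adaptive single-qubit measurements can close the gap in Theorem~\ref{thm:decode}, or whether $C=\Cp$ for every unital Markov semigroup.

\end{document}
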